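# Sharp Dimension-Free Analysis of Robust Shrinkage Covariance Matrix Estimators with Correlated Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Couillet and McKay (2014) proved that two shrinkage versions of Tyler's estimator are asymptotically equivalent to regularized sample covariance matrices. They assumed independent samples, proportional dimensions, a bounded scatter matrix, and a shrinkage parameter bounded away from its existence threshold. We replace these four assumptions by a single explicit error parameter. The resulting approximation is multiplicative, has absolute constants, and is uniform in the shrinkage parameter. The equivalent matrix is a weighted sample covariance matrix, whose weights solve the estimator's own equations for the correlation matrix of the samples. For independent samples, our deviation bound for the weights is optimal up to constants for every scatter matrix. We also quantify the effect of correlation on optimal shrinkage.

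## 1. Introduction

The covariance matrix of asset returns or of radar clutter must often be estimated from heavy-tailed observations whose number $n$ is no larger than their dimension $N$. Linear shrinkage (Ledoit and Wolf, 2004) compensates for the shortage of data, and Tyler's M-estimator (Tyler, 1987) for the heavy tails. The Abramovich–Pascal estimate $\hat C_N(\rho)$ (Abramovich and Spencer, 2007; Pascal et al., 2014) and the Chen estimate $\check C_N(\rho)$ (Chen et al., 2011) combine the two remedies, at the price of an implicit definition.

Couillet and McKay (2014) showed that both estimates are close in spectral norm to explicit random matrices. Their theorems concern independent elliptical samples, with $N/n\to c\in(0,\infty)$ and a scatter matrix $C_N$ of bounded norm. The parameter $\rho$ must stay at a fixed distance from the lower end of its range, a restriction they identify as essential to their proof. In the same setting, Couillet et al. (2016) obtained the rate $N^{-1/2+\delta}$. For fixed $\rho$, Goes et al. (2020) and Romanov et al. (2023) proved that the weights of $\hat C_N(\rho)$ concentrate at rate $\sqrt{\log n/n}$. The latter work allows non-elliptical laws, but its constants depend in an unspecified way on $N/n$, $\rho$, $\|C_N\|$ and $\frac1N\operatorname{tr}C_N^{-1}$. Louart and Couillet (2022) treat bounded weight functions, and Zhang et al. (2016), Franks and Moitra (2020) and Lau and Ramachandran (2025) treat Tyler's estimator without shrinkage. All these works assume independent samples.

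We study compound Gaussian samples with an arbitrary scatter matrix and an arbitrary invertible correlation matrix across samples. Our contributions are the following:

- we approximate $\hat C_N(\rho)$ multiplicatively by an explicit weighted sample covariance matrix, with an explicit error and absolute constants;
- we prove a matching lower bound for the weights when the samples are independent;
- we make the approximation uniform in $\rho$ and transfer it to $\check C_N(\rho)$; in the setting of Couillet and McKay with $c\ne1$, this covers the entire range of $\rho$;
- we show that a shrinkage rule designed for independent samples shrinks too little under correlation, by an explicit factor.

Section 2 states the results, Section 3 applies them to optimal shrinkage, and Section 4 concludes. The proofs are in Section 5.

*General notations:* The field $\mathbb K$ is $\mathbb R$ or $\mathbb C$, and complex Gaussians are circular. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\dagger$ for the pseudo-inverse. For $X,Y\succ0$, $\operatorname{dist}(X,Y)$ is the least $\delta$ such that $e^{-\delta}Y\preceq X\preceq e^\delta Y$; it gives $\|X-Y\|\le(e^\delta-1)\|Y\|$. For positive vectors, $\operatorname{dist}(w,w')=\max_i|\log(w_i/w_i')|$, $W=\operatorname{diag}(w)$ and $w(S)=\sum_{i\in S}w_i$. The symbols $\lesssim$, $\asymp$ and, outside asymptotic statements, $O(\cdot)$ hide absolute constants.

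## 2. Main results

**Assumption 1 (Population model).** The samples are $x_i=\sqrt{\tau_i}z_i$, where the $\tau_i>0$ are arbitrary and
$$Z=[z_1,\dots,z_n]=C_N^{1/2}GT_n^{1/2}.$$
Here $G\in\mathbb K^{N\times n}$ has independent standard Gaussian entries, $C_N\succeq0$ has trace $N$, and $T_n\succ0$ has unit diagonal.

The conditions on the trace and the diagonal are normalizations. Put $N_0=\operatorname{rank}C_N$ and $\mathcal R=(1-\min\{n,N_0\}/N,\,1)$. Almost surely, $\mathcal R$ is the set of $\rho\in(0,1)$ for which
$$\hat C_N(\rho)=(1-\rho)\frac1n\sum_{i=1}^n\frac{x_ix_i^*}{\frac1Nx_i^*\hat C_N(\rho)^{-1}x_i}+\rho I_N\tag{1}$$
has a positive definite solution, and that solution is unique (Lemma 1). With $m=N(1-\rho)$ and $\theta=m/n$, it reads
$$\hat C_N(\rho)=\rho\Big(I_N+\sum_i\hat w_iz_iz_i^*\Big),\qquad \hat w_i=\frac{\theta}{\rho\,z_i^*\hat C_N(\rho)^{-1}z_i}.$$

Let $\gamma>0$ and $\Omega=\operatorname{diag}(\omega_1,\dots,\omega_n)\succ0$ be the unique solutions of
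$$\frac1N\operatorname{tr}C_N\big(\gamma\rho I+(1-\rho)C_N\big)^{-1}=1,\qquad \big[(I+\Omega^{1/2}T_n\Omega^{1/2})^{-1}\big]_{ii}=1-\theta\quad(i\le n).\tag{2}$$
Set $A=\frac{1-\rho}{\rho\gamma}C_N$, $B=\Omega^{1/2}T_n\Omega^{1/2}$ and $P=A(I+A)^{-1}$. The error parameter is
$$\epsilon(\rho,t)=\sqrt{\frac{t\operatorname{tr}P^2}{m\,r}}+\frac{t\|P\|}{r},\qquad r=\operatorname{tr}A(I+A)^{-2}+\operatorname{tr}B(I+B)^{-2}.\tag{3}$$

**Theorem 1 (Abramovich–Pascal Estimate).** *Under Assumption 1, define $w_i=\omega_i/(N\rho\gamma)$ and*
$$\hat S_N(\rho)=\frac1{N\gamma}\sum_{i=1}^n\omega_iz_iz_i^*+\rho I_N .$$
*There is an absolute constant $K$ such that the following hold for all $t\ge\log(N+n)$.*

*(i) If $\rho\in\mathcal R$ and $\epsilon(\rho,t)\le1/K$, then with probability at least $1-e^{-t}$,*
$$\operatorname{dist}\big(\hat C_N(\rho),\hat S_N(\rho)\big)\le\operatorname{dist}(\hat w,w)\le K\epsilon(\rho,t).\tag{4}$$

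*(ii) If $t\ge\log(N+n)+\log(1+\log\|T_n^{-1}\|)$, then with probability at least $1-e^{-t}$, (4) holds simultaneously for all such $\rho$.*

*(iii) If $T_n=I_n$ and $\rho$ is as in (i), then every deterministic positive vector $w'$ satisfies $\operatorname{dist}(\hat w,w')\ge\epsilon(\rho,t)/K$ with probability at least $e^{-Kt}$.*

*Proof.* See Section 5.1.

For $\rho\in(0,1)$, the Chen estimate $\check C_N(\rho)$ solves (1) with its right-hand side rescaled to have trace $N$. Put $\sigma=\sum_iw_i$ and $\hat\sigma=\frac1N\sum_i\hat w_i\|z_i\|^2$, both viewed as functions on $\mathcal R$.

**Theorem 2 (Chen Estimate).** *Under Assumption 1, each $\rho\in(0,1)$ determines unique $\hat\rho,\rho'\in\mathcal R$ through*
$$(1-\hat\rho)(1+\hat\sigma(\hat\rho))=(1-\rho')(1+\sigma(\rho'))=(1-\rho)/\rho,$$
*and $\check C_N(\rho)=\hat C_N(\hat\rho)/\frac1N\operatorname{tr}\hat C_N(\hat\rho)$. Let $\Lambda=\|T_n\|\|T_n^{-1}\|^2$ and*
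$$\check S_N(\rho)=\frac{I_N+\sum_iw_i(\rho')z_iz_i^*}{1+\sigma(\rho')},\qquad\check\epsilon=\Lambda\Big(\epsilon(\rho',t)+\sqrt{t\|C_N\|/N}\Big).$$
*There is an absolute constant $K$ such that, for $t$ as in Theorem 1(ii), with probability at least $1-2e^{-t}$,*
$$\operatorname{dist}\big(\check C_N(\rho),\check S_N(\rho)\big)\le K\check\epsilon\quad\text{for all $\rho$ with }\check\epsilon\le1/K.$$

*Proof.* See Section 5.2.

When $T_n=I_n$, we have $\omega_i=\theta/(1-\theta)$. Then $\hat S_N$ and $\check S_N$ are the matrices of Couillet and McKay (2014), with $N/n$ and the spectrum of $C_N$ in place of their limits. Those authors normalize the underlying Gaussian vectors to a sphere. This moves the equivalents by $O(\sqrt{t/N})$ in $\operatorname{dist}$, which is harmless since $\epsilon\ge\sqrt{t/2N}$.

For correlated samples their formula no longer applies. At $\theta=1/2$, a sample uncorrelated with all others has $\omega_i=1$. Two samples with mutual correlation $a$, uncorrelated with the rest, have $\omega_i=(1-|a|^2)^{-1/2}$. The estimator thus gives redundant observations *more* weight.

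We show in Section 5.3 that
$$\epsilon(\rho,t)\le\sqrt{\frac t{N_{\rm eff}}}+\frac t{N_{\rm eff}},\qquad N_{\rm eff}=\max\Big\{\frac{N\rho\gamma}{\|C_N\|},\ \frac{m(1-\theta)}{\beta}\Big\},\quad\beta=\frac1n\operatorname{tr}T_n^{-1}.\tag{5}$$
The first term of the maximum does not involve $T_n$, and the second does not involve $C_N$. In particular, for independent samples the error is $O(\sqrt{t/(m(1-\theta))})$ for every scatter matrix, once this quantity is small.

**Corollary 1 (Convergence over the entire range).** *Let $N/n\to c\in(0,\infty)$, with $\|C_N\|$ bounded and $\log(1+\log\|T_n^{-1}\|)=O(\log N)$. Fix $\varepsilon\in(0,1)$. Almost surely, $\operatorname{dist}(\hat w,w)$ and $\operatorname{dist}(\hat C_N,\hat S_N)$ are $O(\sqrt{\log N/N})$ uniformly on $\mathcal R'$ in each of the following cases.*

*(a) The spectral measure of $C_N$ converges to $\nu$ with $\nu(\{0\})=0$, and $\mathcal R'=\mathcal R\cap[\varepsilon,1)$.*

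*(b) $\beta$ is bounded, and $\mathcal R'=\{\rho\in\mathcal R:\theta\le1-\varepsilon\}$.*

*For small $\varepsilon$, eventually $\mathcal R'=\mathcal R$ in (a) if $c>1$, and in (b) if $c<1$. If $\Lambda$ is bounded, the same rate holds for $\operatorname{dist}(\check C_N,\check S_N)$ on $[\varepsilon,1)$, and on all of $(0,1)$ whenever $\mathcal R'=\mathcal R$.*

*Proof.* See Section 5.3.

For $N<n$ and $C_N\succ0$, $\hat C_N(\rho)$ tends to a version of Tyler's estimator as $\rho\to0$ (Pascal et al., 2014), so that estimator is covered too. The exception at $c=1$ is real. For $N=n$ and $C_N=T_n=I$, we get $\epsilon=\sqrt{t/(2N\rho)}+t/(2N\rho)$, and Theorem 1(iii) shows that this deterioration at small $\rho$ is unavoidable.

## 3. Application to optimal shrinkage

Call $T_n$ *homogeneous* if all its powers have constant diagonal. Examples are circulant matrices and identical equicorrelated clusters. By uniqueness in (2), $\Omega$ is then a multiple of the identity. Define the effective shrinkage and the loss by
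$$\pi_N(\rho)=\frac\rho{\frac1N\operatorname{tr}\hat C_N(\rho)},\qquad\hat D_N(\rho)=\frac1N\Big\|\frac{\hat C_N(\rho)}{\frac1N\operatorname{tr}\hat C_N(\rho)}-C_N\Big\|_F^2 .$$
Couillet and McKay (2014, Proposition 2) select $\rho_N$ by solving $\pi_N(\rho_N)=(N/n)/(\frac1N\operatorname{tr}\tilde S^2-1)$, where $\tilde S=\frac Nn\sum_ix_ix_i^*/\|x_i\|^2$.

**Proposition 1 (Optimal Shrinkage).** *In the setting of Corollary 1(a), let $T_n$ be homogeneous, with bounded norm and $\frac1n\operatorname{tr}T_n^2\to\Theta$. Assume $M_2=\int x^2\nu(dx)>1$. Then almost surely*
$$\sup_{\rho\in\mathcal R'}\big|\hat D_N(\rho)-\bar D(\pi_N(\rho))\big|\to0,\qquad\bar D(\pi)=(M_2-1)\pi^2+c\Theta(1-\pi)^2.$$
*The minimizer $\pi^\star=c\Theta/(c\Theta+M_2-1)$ of $\bar D$ is attained by $\pi_N$ on $\mathcal R'$ if $\varepsilon\le\pi^\star$. Moreover, almost surely,*
$$\pi_N(\rho_N)\to\frac{\pi^\star}\Theta,\qquad\hat D_N(\rho_N)\to\bar D(\pi^\star)+\frac{c^2(\Theta-1)^2}{c\Theta+M_2-1}.$$

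*Proof.* See Section 5.4.

Multiplying the target of their rule by $\Theta$ therefore restores asymptotic optimality.

## 4. Concluding remarks

The approximation of robust shrinkage estimators by explicit matrices is governed by the single quantity (3). Up to that error, the scatter matrix fixes only the common scale of the weights, and the correlation between samples fixes their ratios.

Several questions remain. The lower bound concerns the weights and independent samples only. We do not know whether the factor $\Lambda$ in Theorem 2 is necessary. Finally, the proof uses the Gaussian structure of $Z$, so it does not cover the non-elliptical laws of Romanov et al. (2023).

## 5. Proofs

Several ingredients have precedents. Examining the largest and smallest weights is the method of Couillet and McKay (2014). The convex potential in Lemma 1 is of the type used by Barthe (1998), and Franks and Moitra (2020) exploit the link between Tyler's estimator and such scaling problems. The subset condition in Lemma 1(c) is related to the pseudorandomness condition of Lau and Ramachandran (2025). Balancing the degrees of freedom of $A$ and $B$ is standard for separable models; see Atanasov et al. (2024). Dimension-free resolvent equivalents for independent samples appear in Cheng and Montanari (2024) and Misiakiewicz and Saeed (2024). Exact equivalences between shrinkage estimators, like the identity in Theorem 2, appear in Sun et al. (2014).

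We use three standard facts (Vershynin, 2018). The first is Gaussian concentration for Lipschitz functions. The second is Chevet's bound $\mathrm E\|UGV\|\lesssim\|U\|_F\|V\|+\|U\|\|V\|_F$. The third is the Hanson–Wright inequality: for Hermitian $Q$ and standard Gaussian $\xi$, with probability at least $1-2e^{-t}$,
$$|\xi^*Q\xi-\operatorname{tr}Q|\lesssim\sqrt t\|Q\|_F+t\|Q\|.\tag{6}$$

### 5.1. Proof of Theorem 1

We write "w.h.p." for "with probability at least $1-(N+n)^{O(1)}e^{-t}$". Replacing $t$ by a constant multiple at the end removes the prefactor. Restricting to the range of $C_N$ leaves the weights unchanged, so we take $C=\operatorname{diag}(\lambda_1,\dots,\lambda_{N_0})\succ0$. Put $T=T_n$, $o=\theta/(1-\theta)$ and $\kappa=(1-\rho)/(\rho\gamma)$. Then $A=\kappa C$ and $w=\kappa\omega/m$.

#### 5.1.1. Some preliminaries

For $X\succeq0$ and $x>0$, let $\Phi_X(x)=xX(I+xX)^{-1}$ and $\phi_X=\operatorname{tr}\Phi_X$. The function $\phi_X(x)$ is nondecreasing, $\phi_X(x)/x$ is nonincreasing, and
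$$(1-x^{-1})X(I+X)^{-2}\preceq\Phi_X(x)-\Phi_X(1)\preceq(x-1)X(I+X)^{-2}.\tag{7}$$
The first equation in (2) says $\phi_C(\kappa)=m$, which has a unique solution since $m<N_0$.

**Lemma 1.** *Let $V=[v_1,\dots,v_n]$ have rank $q$, with any $q$ columns linearly independent. Let $0<n\theta<q$ and $H(w)=I-(I+W^{1/2}V^*VW^{1/2})^{-1}$.*

*(a) There is a unique $w^\circ>0$ with $H_{ii}(w^\circ)=\theta$ for all $i$. It is smooth in $\theta$.*

*(b) If $H_{ii}(w)\ge\theta$ for all $i$, then $w\ge w^\circ$, and likewise with both inequalities reversed. Each $w_i^\circ/o$ is nondecreasing in $\theta$. If $q=n$, it lies between $\|v_i\|^{-2}$ and $[(V^*V)^{-1}]_{ii}$.*

*(c) Let $k\in(0,\infty)^n$ and $\delta\in(0,1)$. Let $w^-,w^+$ be proportional, with $\operatorname{tr}H(w^-)\le n\theta\le\operatorname{tr}H(w^+)$. Suppose both matrices $H=H(w^\pm)$ satisfy*
$$|H_{ii}-\theta|<\delta\sum_{j\in S}|H_{ij}|^2\quad\text{whenever }i\notin S\text{ and }k(S)\ge\tfrac12\textstyle\sum_jk_j.$$
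*Then $(1-\delta)^2w^-\le w^\circ\le(1-\delta)^{-2}w^+$.*

*Proof.* We have $\det(I+e^{\operatorname{diag}u}V^*V)=\sum_{|S|\le q}\det(V_S^*V_S)e^{u(S)}$, with positive coefficients. The vector $\theta\mathbf 1$ is interior to the convex hull of the indicators of these sets $S$. Hence the logarithm of this sum, minus $\theta\sum u_i$, is coercive and has positive definite Hessian. Its gradient is $(H_{ii}(e^u)-\theta)_i$, which proves (a).

Fix $w$, and put $Y=VW^{1/2}$, $H=H(w)$, $f_i=w_i^\circ/w_i$, $F=\operatorname{diag}(f)$ and $h_i=(H-H^2)_{ii}>0$. With $y_i$ the columns of $Y$,
$$\theta=f_i\,y_i^*(I+YFY^*)^{-1}y_i,\qquad1-\theta=f_i^{-1}e_i^*(F^{-1}+Y^*Y)^{-1}e_i.$$
Apply $y^*M^{-1}y\ge2\operatorname{Re}y^*z-z^*Mz$, with $z=f_i^{-1}(I+YY^*)^{-1}y_i$ in the first identity and $z=f_i(I-H)e_i$ in the second. Since $H_{ii}=h_i+\sum_j|H_{ij}|^2$, and similarly for $I-H$, we obtain
$$h_i(1-f_i^{\mp1})+\sum_{j\ne i}|H_{ij}|^2\big(1-(f_j/f_i)^{\pm1}\big)\le\pm(\theta-H_{ii}).\tag{8}$$
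These inequalities involve $H$ only at the trial weights $w$.

Taking $i$ to maximize or minimize $f$ gives the comparison in (b). In particular, $w^\circ$ is nondecreasing in $\theta$. The rest of (b) follows from the Sherman–Morrison identity
$$o/w_i^\circ=v_i^*\Big(I+\sum_{j\ne i}w_j^\circ v_jv_j^*\Big)^{-1}v_i,\tag{9}$$
whose right-hand side lies between the squared distance of $v_i$ to the span of the other columns and $\|v_i\|^2$.

For (c), put $f^\pm=w^\circ/w^\pm$. Since $\operatorname{tr}H(w)$ is strictly increasing in $w$, we have $\max f^-\ge1$ and $\min f^+\le1$. Let "med" denote a $k$-weighted median. Apply (8) with the upper sign at a maximizer of $f^-$, and keep only the indices $j$ with $f_j^-\le\operatorname{med}f^-$. This gives $\operatorname{med}f^-\ge(1-\delta)\max f^-$, a bound that is trivial if the maximizer is among those indices. The lower sign similarly gives $\min f^+\ge(1-\delta)\operatorname{med}f^+$. As $f^+$ and $f^-$ are proportional, both satisfy $\min f^\pm\ge(1-\delta)^2\max f^\pm$, and (c) follows. ∎

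Lemma 1 with $V=Z$ gives $w^\circ=\hat w$ almost surely; the condition $n\theta<q$ is also necessary, since $\operatorname{tr}H(w)<q$. With $V=T^{1/2}$ it gives $w^\circ=\omega$, so that $o\le\omega_i\le o\,[T^{-1}]_{ii}$.

#### 5.1.2. Resolvent estimates

In this subsection and the next, $A\succ0$, $B\succeq0$ and $m>0$ are generic. Put $g=G/\sqrt m$, $Y=A^{1/2}gB^{1/2}$ and
$$R=R(A,B)=(A^{-1}+gBg^*)^{-1},\quad H=I-(I+Y^*Y)^{-1},\quad\tilde R=B^{1/2}(I-H)B^{1/2}.$$
By rotation invariance, in this subsection we take $A=\operatorname{diag}(a_j)$ and $B=\operatorname{diag}(b_l)$.

Let $R_{(l)}$ be $R$ with $b_l$ set to zero, and let $d_l=g_l^*R_{(l)}g_l$, where $g_l$ is the $l$-th column of $g$. Define $\tilde d_j$ in the same way from $\tilde R$, $a_j$ and the $j$-th row of $g$. Schur's formula gives
$$R_{jj}=\frac{a_j}{1+a_j\tilde d_j},\quad\tilde R_{ll}=\frac{b_l}{1+b_ld_l},\quad\mu:=\operatorname{tr}H=\sum_j\frac{a_j\tilde d_j}{1+a_j\tilde d_j}=\sum_l\frac{b_ld_l}{1+b_ld_l}.\tag{10}$$
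For $s>0$, the matrix $X_s=X(I+sX)^{-1}$ satisfies
$$\|X_s\|\le1/s,\qquad\phi_{X_s}\le\phi_X,\qquad\phi_{X_s}(2)\ge\phi_X(2)-s\phi_X(1).\tag{11}$$

**Lemma 2.** *Suppose $\phi_A(1),\phi_B(1)\le m$ and $\phi_B(2)-\phi_A(1/2)\ge\ell$, where $\ell/t$ exceeds a large absolute constant. Then w.h.p. $\|R\|\lesssim m/\ell$ and $\operatorname{tr}R\le40m$.*

*Proof.* Put $q_l=b_l/(1+b_l)$. Since $\sum q_l\ge\ell/2$, there is a set $S$ with $\ell/8\le q(S)\le\ell/4$. Let $s=\eta\ell/m$, where the constant $\eta\le1/4$ is chosen below. Let $B'$ be $B_s$ with the entries in $S$ set to zero, and let
$$\Xi=R(A_s,B')^{-1}=A^{-1}+sI+gB'g^*.$$

We first show that $\operatorname{tr}\Xi^{-1}\le20m$ w.h.p. Consider the quantities in (10) for the pair $(A_s,B')$. All the resolvents have norm at most $1/s$, and deleting one index changes their trace by at most $1/s$. Since $\|Q\|_F^2\le\|Q\|\operatorname{tr}Q$ for $Q\succeq0$, (6) gives w.h.p., once $\eta\ell/t$ is large,
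$$d_l\ge\tfrac3{4m}\operatorname{tr}\Xi^{-1}-\tfrac1{10},\qquad\tilde d_j\le\tfrac2m\operatorname{tr}\tilde R+\tfrac1{10}.$$
Suppose $\operatorname{tr}\Xi^{-1}>20m$. Then all $d_l\ge10$, so $\operatorname{tr}\tilde R\le\mu/10$ and $\tilde d_j\le x:=\mu/(5m)+1/10$. The inequality $\mu\le\phi_A(x)\le m\max\{1,x\}$ forces $x\le1/2$. Hence, by (11),
$$\phi_A(1/2)\ge\mu\ge\phi_{B'}(2)\ge\phi_B(2)-2q(S)-sm\ge\phi_B(2)-3\ell/4,$$
a contradiction.

Now condition on $\Xi$, which is independent of the columns $G_S$, and put $\Delta=\operatorname{diag}(q_l)_{l\in S}$. Let $E$ be the span of the eigenvectors of $\Xi$ with eigenvalue below $\vartheta\ell/m$. Then $\dim E\le20\vartheta\ell$.

For a fixed unit vector $x$, (6) shows that $\|\Delta^{1/2}G_S^*x\|^2$ is within $q(S)/4$ of $q(S)$, except with probability exponentially small in $\ell$. The unit sphere of $E$ has a $1/4$-net of size at most $9^{2\dim E}$. For a small absolute constant $\vartheta$, we therefore have w.h.p.
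$$\|\Delta^{1/2}G_S^*x\|\gtrsim\sqrt\ell\,\|x\|\qquad(x\in E).$$
The restriction of $\Xi^{-1/2}$ to $E^\perp$ has spectral norm $O(\sqrt{m/\ell})$ and Frobenius norm $O(\sqrt m)$. Chevet's bound and Gaussian concentration give w.h.p.
$$\|\Delta^{1/2}G_S^*x\|+\sqrt\ell\,\|x\|\lesssim\sqrt m\,\|\Xi^{1/2}x\|\qquad(x\in E^\perp).$$
Decomposing an arbitrary $x$ along $E\oplus E^\perp$ yields $\sqrt\ell\|x\|\lesssim\|\Delta^{1/2}G_S^*x\|+\sqrt m\|\Xi^{1/2}x\|$. Thus
$$R(A,B)^{-1}+sI\succeq\Xi+g_S\Delta g_S^*\succeq\frac{\ell}{K'm}I,$$
where $K'$ does not depend on $\eta$. Choose $\eta\le1/(2K')$. Then $R(A,B)^{-1}\succeq\frac\ell{2K'm}I\succeq sI$, and consequently $R(A,B)\preceq2\Xi^{-1}$. ∎

Call $(A,B,m)$ *balanced* if $B\succ0$ and $\phi_A(1)=\phi_B(1)=m$. Write $r_A=\operatorname{tr}A(I+A)^{-2}$, define $r_B$ likewise, and note that $r=r_A+r_B\le2m$. Put $p_j=a_j/(1+a_j)$ and $\bar p=\sum p_j^2/m=1-r_A/m$, and define $\epsilon$ by (3).

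A *reduction* of $B$ is a matrix $B'\succeq0$ with $\operatorname{rank}(B-B')\le2$ and $\phi_B-1\le\phi_{B'}\le\phi_B$. We fix a large absolute constant $K_0$, and from now on assume that $\epsilon$ is below a sufficiently small absolute constant. If $\bar p\ge1/2$, this implies $r\ge K_0t$ and $\epsilon\asymp\sqrt{t/r}$.

**Lemma 3.** *Let $(A,B,m)$ be balanced, let $B'$ be a reduction of $B$, and let $u$ be a unit vector with $B'u=0$. The following hold w.h.p.*

*(a) Both $\frac1m\operatorname{tr}R$ and $(gu)^*R(A,B')gu$ equal $1+O(\epsilon)$.*

*(b) If $r\ge K_0t$, then $\|R\|+\|R(A,B')\|\lesssim m/r$, and $\tilde d_j=1+O(\sqrt{t/r})$ for all $j$.*

*(c) If $\bar p\ge1/2$ and $s=r/(8m)$, then $\frac1m\operatorname{tr}R(A_s,B)$ and $(gu)^*R(A_s,B')gu$ are at most $1-\frac1{400}$.*

*Proof.* Assume first that $r\ge K_0t$. Put $\eta=\sqrt{t/r}$, and consider the pair $(A_s,B)$ with $s\in\{0,r/(8m)\}$. By (7) and (11), Lemma 2 applies with $\ell=r/4$ to $A_s$ and any reduction of $B$, including $B$ itself. With rows and columns exchanged, it also applies to $B$ and any reduction of $A_s$. All these resolvents have norm $O(m/r)$ and trace at most $40m$, and a reduction changes the trace by $O(m/r)$. By (6),
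$$d_l=\tfrac1m\operatorname{tr}R+O(\eta),\qquad\tilde d_j=\tfrac1m\operatorname{tr}\tilde R+O(\eta).$$
The first estimate also holds for $(gu)^*R(A_s,B')gu$, because $gu$ is independent of $gB'g^*$.

In particular $d_l,\tilde d_j\le41$. By (10), both normalized traces are then bounded below, so the errors are also relative errors. By (10) and the intermediate value theorem, there are $x\in[\min\tilde d_j,\max\tilde d_j]$ and $y\in[\min d_l,\max d_l]$ such that
$$\mu=\phi_{A_s}(x)=\phi_B(y),\qquad\mu=\sum_j\tilde d_jR_{jj}=mxy\,(1+O(\eta)).\tag{12}$$

Take $s=0$. The numbers $\log x$, $\log y$ and $\log(\mu/m)$ have the same sign, and the last is the smallest in absolute value. Hence
$$\max\{|\log x|,|\log y|\}\le|\log(mxy/\mu)|\lesssim\eta,$$
which proves (b).

Take $s=r/(8m)$ and $\bar p\ge1/2$, and suppose that $y\ge1-\frac1{200}$. Since $\mu\le m\max\{1,y\}$, (12) gives $x\le x_1:=1.01$. Moreover,
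$$\phi_A(x_1)-\phi_{A_s}(x_1)=\sum_j\frac{x_1s}{(x_1+a_j^{-1})(x_1+a_j^{-1}+s)}\ge\frac s2\sum_jp_j^2\ge\frac r{32}.$$
By (7), we would have $m-r_B/100\le\mu\le m+r_A/100-r/32$, which is impossible. So $y<1-\frac1{200}$, and (c) follows.

For (a), by (6) it suffices to prove, for $R'=R$ and $R'=R(A,B')$, that
$$\|R'\|\lesssim m\|P\|/r,\qquad\|R'\|_F^2\lesssim m^2\bar p/r,\qquad|\operatorname{tr}R-m|\lesssim m\epsilon.\tag{13}$$

Suppose $r\ge K_0t$. Since $R'\preceq A$ and $\|R'\|\lesssim m/r$, the ordered eigenvalues of $R'$ are at most $O(m/r)$ times those of $P$. This gives the first bound. It gives the second when $\bar p<1/2$, since then $r\asymp m$. When $\bar p\ge1/2$, use $\|R'\|_F^2\le\|R'\|\operatorname{tr}R'$ instead. Finally, (10) and (b) give $|R_{jj}-p_j|\lesssim p_j^2\eta$, which implies the third bound.

Suppose $r<K_0t$. Then $\|P\|\le K_0\epsilon\le1/2$, so $R'\preceq A\preceq2P$ and $r\asymp m$. This gives the first two bounds. By (6), $d_l\le g_l^*Ag_l\lesssim1$, so $\mu\lesssim m$. The numbers $\hat p_j=1-R_{jj}/a_j\in[0,1]$ sum to $\mu$. Therefore
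$$|\operatorname{tr}R-m|=\Big|\sum_ja_j(p_j-\hat p_j)\Big|\le\|A\|_F\sqrt{m+\mu}\lesssim m\sqrt{\bar p}\lesssim m\epsilon.\qquad∎$$

#### 5.1.3. The entries of $H$

The matrix $B$ is no longer assumed diagonal. Put $k_i=[B(I+B)^{-2}]_{ii}$, so that $\sum_ik_i=r_B$. We call $k(S)$ the *mass* of $S$.

**Lemma 4.** *Let $(A,B,m)$ be balanced. The following hold w.h.p.*

*(a) $|H_{ii}-[\Phi_B(1)]_{ii}|\lesssim\epsilon k_i$ for all $i$.*

*(b) If $r_B\ge2r_A$, then $|\operatorname{tr}H-m|\lesssim\epsilon r_A$.*

*(c) If $r_B\ge2r_A$, then $\sum_{j\in S}|H_{ij}|^2\gtrsim k_i$ for all $i$ and all $S\not\ni i$ with $k(S)\ge r_B/3$.*

*Proof.* (a) Fix $i$ and let $v=B^{1/2}(I+B)^{-1}e_i$. Then $\|v\|^2=k_i$ and $e_i=B^{1/2}v+B^{-1/2}v$. Let $\Pi$ be the orthogonal projector onto $v^\perp$. By interlacing,
$$B^\sharp=\Pi B\Pi\quad\text{and}\quad B^\flat=(\Pi B^{-1}\Pi)^\dagger=B-\frac{Bvv^*B}{v^*Bv}$$
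are reductions of $B$, and both annihilate $v$. For $\bullet\in\{\sharp,\flat\}$, put $R^\bullet=R(A,B^\bullet)$ and $d^\bullet=(gv)^*R^\bullet gv/k_i$. Lemma 3(a) gives $d^\bullet=1+O(\epsilon)$.

The quantity $L=1-H_{ii}=e_i^*(I+Y^*Y)^{-1}e_i$ has two variational expressions:
$$L=v^*B^{-1}v+\max_\xi J(\xi),\quad J(\xi)=2\operatorname{Re}\xi^*v-(\xi-v)^*B^{-1}(\xi-v)-\xi^*g^*Ag\xi,\tag{14}$$
$$L=\min_y\big\{y^*A^{-1}y+\|e_i-B^{1/2}g^*y\|^2\big\}.\tag{15}$$
The optimizers are $\xi=B^{1/2}(I-H)e_i$ and $y=Me_i$, where $M=RgB^{1/2}=Ag\tilde RB^{-1/2}$.

Restricting (14) to $\xi\in v+v^\perp$ gives a ridge regression problem, whose value shows that $\max J\ge k_i(2-d^\flat)$. In (15), take $y=R^\sharp gv/d^\sharp$. Then $g^*y=v+\Pi g^*y$, and the objective equals
$$v^*B^{-1}v+y^*(R^\sharp)^{-1}y=v^*B^{-1}v+k_i/d^\sharp.$$
Since $L_0:=1-[\Phi_B(1)]_{ii}=v^*B^{-1}v+k_i$, we conclude that
$$1-d^\flat\le(L-L_0)/k_i\le1/d^\sharp-1.\tag{16}$$

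(b) Here $r_A\le m/2$, so $\bar p\ge1/2$. The claim follows from (10), Lemma 3(b) and (7).

(c) We proceed in three steps, noting that $r_B\asymp r\ge K_0t$.

*Step 1: the columns of $M$ are large.* Let $L_s$ be $L$ with $A$ replaced by $A_s$, where $s=r/(8m)$. By (15), $L_s\le L+s\|Me_i\|^2$. The lower bound in (16) holds for every $A$, so Lemma 3(c) gives $L_s\ge L_0+k_i/400$. Together with (a), applied to every index, this shows that w.h.p.
$$\|Me_j\|^2\gtrsim k_jm/r\quad\text{for all }j.\tag{17}$$

*Step 2: a conditionally Gaussian representation.* Write the optimizer of (14) as $\xi=\alpha v+\xi_\perp$, with $\xi_\perp\perp v$. Since $k_i(2-d^\flat)\le J(\xi)\le2k_i\operatorname{Re}\alpha$, we have $|\alpha|\ge1/4$. With $\tilde R^\flat=(\Pi(B^{-1}+g^*Ag)\Pi)^\dagger$, stationarity on $v^\perp$ reads
$$\xi_\perp=(1-\alpha)\tilde R^\flat B^{-1}v-\alpha\tilde R^\flat g^*Agv.$$
Put $M^\flat=Ag\tilde R^\flat B^{-1/2}=R^\flat gB^\flat B^{-1/2}$. It follows that
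$$\alpha^{-1}\sqrt{r/k_i}\,(I-H)e_i=\zeta+h_1+\alpha^{-1}h_0,\qquad\zeta=-\sqrt{r/k_i}\,M^{\flat*}gv,\tag{18}$$
where $h_0$, $h_1$ and $M^\flat$ depend only on $g\Pi$. Given $g\Pi$, the vector $\zeta$ is centered Gaussian with covariance $\Sigma=\frac rmM^{\flat*}M^\flat$.

We have $MM^*\preceq R$ and, since $B^\flat B^{-1}B^\flat=B^\flat$, also $M^\flat M^{\flat*}\preceq R^\flat$. Lemma 3(b) therefore gives $\|\Sigma\|\lesssim1$. The difference $\tilde R-\tilde R^\flat$ has rank one, so $\frac rm\|M-M^\flat\|_F^2\lesssim1$. Comparing with (17), we see that $\Sigma_{jj}\gtrsim k_j$ outside a set of mass $O(1)$. Hence w.h.p. $g\Pi$ is such that $\|\Sigma\|\lesssim1$ and $\Sigma_{jj}\gtrsim k_j$ on a set $\mathcal J$ of mass at least $11r_B/12$. We condition on such a value of $g\Pi$.

*Step 3: anti-concentration.* The scalar $\alpha$ depends on $\zeta$, so we bound
$$\Psi(\zeta)=\inf\big\{\|(\zeta+h_1+zh_0)_S\|:\ z\in\mathbb K,\ k(S)\ge r_B/3\big\}.$$
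For $j\in\mathcal J$, put $y_j(z)=(\zeta+h_1+zh_0)_j/\sqrt{\Sigma_{jj}}$. Give a pair $(j,l)\in\mathcal J^2$ the mass $k_jk_l$, and call it *small* if $|y_j(z)|,|y_l(z)|\le\vartheta$ for some $z$.

Some linear combination of $y_j(z)$ and $y_l(z)$, with a fixed unit coefficient vector, does not depend on $z$. If the correlation of $\zeta_j$ and $\zeta_l$ has modulus at most $1/2$, this combination is Gaussian with variance at least $1/2$. The pair is then small with probability $O(\vartheta)$. The remaining pairs have total mass at most
$$4\sum_{j,l\in\mathcal J}k_jk_l\frac{|\Sigma_{jl}|^2}{\Sigma_{jj}\Sigma_{ll}}\lesssim\sum_{j\in\mathcal J}k_j\frac{(\Sigma^2)_{jj}}{\Sigma_{jj}}\lesssim r_B.$$
For a small absolute constant $\vartheta$, Markov's inequality shows that, with probability at least $1/2$, the small pairs have mass below $r_B^2/36$.

On that event, for every $z$, the set $\{j\in\mathcal J:|y_j(z)|\le\vartheta\}$ has mass below $r_B/6$. Every $S$ of mass at least $r_B/3$ then contains indices of $\mathcal J$ with $|y_j(z)|>\vartheta$ and total mass at least $r_B/12$. Thus $\Psi\gtrsim\sqrt{r_B}$ with probability at least $1/2$.

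Since $\Psi$ is 1-Lipschitz and $\|\Sigma\|\lesssim1$, Gaussian concentration gives $\Psi\gtrsim\sqrt{r_B}$ except with probability exponentially small in $r_B$, hence w.h.p. Now (18) and $|\alpha|\ge1/4$ prove (c). ∎

#### 5.1.4. Main proof

We return to the matrices $A,B$ of Section 2. By (2), the triple $(A,B,m)$ is balanced.

**Part (i).** The first inequality in (4) is immediate. Write $T^{1/2}\Omega^{1/2}=UB^{1/2}$ with $U$ unitary. Then $ZW^{1/2}=A^{1/2}(GU/\sqrt m)B^{1/2}$, and $GU$ has the law of $G$.

Put $m_\pm=m\pm K_1\epsilon\min\{r_A,r_B\}$, with $K_1$ chosen below, and $h=|m_\pm-m|/r_B$. By (7), if $K_1\epsilon$ is small, there are $x_\pm,y_\pm=1+O(K_1\epsilon)$ such that
$$\phi_A(x_\pm)=\phi_B(y_\pm)=m_\pm,\qquad\tfrac12hk_i\le\pm\big([\Phi_B(y_\pm)]_{ii}-\theta\big)\le2hk_i.$$
The triples $(x_\pm A,y_\pm B,m_\pm)$ are balanced, and they correspond to the weights $w^\pm=x_\pm y_\pm(m/m_\pm)w$. Their parameters $r_A,r_B,k_i,\epsilon$ differ from the original ones by factors $1+O(K_1\epsilon)$. Lemma 4(a) thus gives w.h.p.
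$$\big|H_{ii}(w^\pm)-[\Phi_B(y_\pm)]_{ii}\big|\le K_2\epsilon k_i,$$
where $K_2$ does not depend on $K_1$. We take $K_2$ large enough to serve in Lemma 4(b) too, and set $K_1=8K_2$.

If $r_B\le4r_A$, then $h\ge K_1\epsilon/4$, so $H_{ii}(w^-)\le\theta\le H_{ii}(w^+)$ for all $i$. Lemma 1(b) gives $w^-\le\hat w\le w^+$.

If $r_B>4r_A$, parts (b) and (c) of Lemma 4 apply to both triples. Part (b) gives $\operatorname{tr}H(w^-)\le m\le\operatorname{tr}H(w^+)$. A set with half of the original mass has at least a third of the perturbed mass. Part (c) and the bound $|H_{ii}(w^\pm)-\theta|\lesssim\epsilon k_i$ therefore give the hypothesis of Lemma 1(c) with $\delta=O(\epsilon)$.

In both cases $\operatorname{dist}(\hat w,w)\lesssim\epsilon$.

**Part (ii).** We parametrize by $\kappa$, and call $\kappa$ *admissible* if $\epsilon\le1/K$. Note that $\epsilon\ge\sqrt{t/2N}\ge1/(2N)$, because $\bar p\ge m/N$ and $r\le2m$. We use twice the following fact: if each event in a nested family has probability at least $p$, so does their intersection.

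Put $\chi=\|T^{-1}\|$ and $\delta=(N+n)^{-20}/\chi$. Consider the intervals
$$J_0=(0,\delta/\|C\|],\qquad J_j=[\delta/(2\lambda_j),\,2/(\delta\lambda_j)]\quad(1\le j\le N_0).$$
Their complement consists of at most $N$ intervals, which we call *gaps*.

*The intervals $J_j$.* The functions $\log(\kappa/m)$ and $\log(\omega_i/o)$ are nondecreasing. Their sum varies by at most $2\log(2/\delta)+n\log\chi$ on each $J_j$. Partition the admissible points according to the value of this sum, in steps of $1/N$, and according to the dyadic order of $\epsilon$. This gives $(N+n)^{O(1)}(1+\log\chi)$ classes.

On a class, each $\log(w_i/o)$ is constant up to $1/N$, $\epsilon$ is constant up to a factor 2, and each $\hat w_i/o$ is monotone by Lemma 1(b). Part (i) and the nesting fact, applied to upper and lower bounds separately, give (4) on the whole class w.h.p.

*The gaps.* Let $J$ be a gap containing an admissible point $\kappa_1$, and put $J^+=\{x\kappa:\kappa\in J,\ \frac12\le x\le2\}$. On $J^+$, a fixed number $m_0\ge1$ of the $\kappa\lambda_j$ are at least $1/\delta$, and the others are at most $\delta$. Hence $|\phi_C(\kappa)-m_0|\le N\delta$, $r_A\le N\delta$ and $\bar p\ge1/2$.

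Admissibility forces $n-m\ge r_B\ge2$ at $\kappa_1$. All of $J^+$ therefore corresponds to values $\rho\in\mathcal R$, with $1/(2n)\le o\le n$. The spectrum of $B$ lies in $[o/\chi,\,on\chi]$, so $k_i\ge1/(8n^2\chi)$. By (7) and Lemma 1(b), $\omega$ is constant on $J^+$ up to a factor $1+O((N+n)^{-10})$, as is $m$. Consequently $\epsilon\asymp\epsilon_1$ on $J^+$, where $\epsilon_1$ is its value at $\kappa_1$.

Freeze $\Omega$ and $m$ at their values $\Omega_1,m_1$ at $\kappa_1$, and let $H^\kappa$ be the matrix $H$ for the weights $\kappa\Omega_1/m_1$. With $G_j$ the rows of $G$, the corresponding row forms in (10) are
$$\tilde d_j(\kappa)=G_j\Big(m_1T^{-1/2}\Omega_1^{-1}T^{-1/2}+\kappa\sum_{l\ne j}\lambda_lG_l^*G_l\Big)^{-1}G_j^*.$$
They are monotone in $\kappa$, and freezing has changed them only by a factor $1+O(\epsilon_1)$. By Lemma 3(b) and the nesting fact, w.h.p. $|\log\tilde d_j(\kappa)|\le K_3\epsilon_1$ for all $j$ and all $\kappa\in J^+$. By (10), this implies
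$$\operatorname{tr}H^{\kappa e^{-K_3\epsilon_1}}\le\phi_C(\kappa)\le\operatorname{tr}H^{\kappa e^{K_3\epsilon_1}}\quad(\kappa\in J),\qquad|\operatorname{tr}H^\kappa-m_0|\le2N\delta\quad(\kappa\in J^+).$$
Since $H^\kappa$ increases in the semidefinite order, $\|H^\kappa-H^{\kappa_1}\|\le4N\delta$. This quantity and the variation of $\theta$ are negligible compared with both $\epsilon_1k_i$ and $\sqrt{k_i}$. So the conclusions of Lemma 4(a) and (c) at $\kappa_1$ extend to all of $J^+$. Lemma 1(c), with trial weights $e^{\pm K_3\epsilon_1}\kappa\Omega_1/m_1$, gives (4) for every $\kappa\in J$.

A union bound over classes and gaps gives failure probability at most $(N+n)^{O(1)}(1+\log\chi)e^{-t}$, which proves (ii).

**Part (iii).** Here $B=oI$. We apply the preceding results with a large constant multiple of $t$, so that their conclusions hold together with probability at least $7/8$. We claim that, with probability at least $1/2$,
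$$\sqrt t\|R\|_F+t\|R\|\gtrsim m\epsilon.\tag{19}$$

If $\bar p\ge1/2$, Lemma 3(a) and (c) give $s\operatorname{tr}R^2\ge\operatorname{tr}R-\operatorname{tr}R(A_s,B)\gtrsim m$. Thus $\|R\|_F^2\gtrsim m^2/r$, and (19) holds.

If $\bar p<1/2$, then $r\asymp m$, and it suffices to show $\|R\|_F\gtrsim\|P\|_F$ and $\|R\|\gtrsim\|P\|$. When Lemma 3(b) applies, this follows from $R_{jj}\ge p_j/2$. Otherwise $\|A\|\lesssim\epsilon$. On the event $\min_ld_l\ge1/2$, provided by Lemma 3(a),
$$1-R_{jj}/a_j=[gBg^*R]_{jj}\le2\theta\sum_l|g_{jl}|\,|(R_{(l)}g_l)_j|.$$
The right-hand side has expectation at most $2\|A\|$. We conclude by Markov's inequality, applied to the index with largest $a_j$ and to the average with weights $a_j^2$. This proves (19).

By part (i), we may assume $w/2\le w'\le2w$. Put
$$X=\frac{w_1'}{o}\,z_1^*\Big(I+\sum_{j>1}w_j'z_jz_j^*\Big)^{-1}z_1.$$
By (9), $|\log X|\le2\operatorname{dist}(\hat w,w')$. Also $X=g_1^*Qg_1$, where $Q\succeq R/4$ is independent of $g_1$.

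For standard Gaussian $\xi$ and $q\ge2$, one has the two-sided moment estimate
$$\|\xi^*Q\xi-\operatorname{tr}Q\|_{L^q}\asymp\sqrt q\|Q\|_F+q\|Q\|$$
(Gluskin and Kwapień, 1995; Latała, 2006). Take $q=3t$ and condition on $Q$. Then $\|X-1\|_{L^{2q}}\lesssim\|X-1\|_{L^q}$, and by (19) the latter is $\gtrsim\epsilon$ for a set of $Q$ of probability at least $1/2$. The Paley–Zygmund inequality for $|X-1|^q$ gives $|X-1|\gtrsim\epsilon$ with probability at least $e^{-Kt}$. ∎

### 5.2. Proof of Theorem 2

We index the weights by $m\in(0,\min\{n,N_0\})$. By Lemma 1, $\sigma$ and $\hat\sigma$ increase continuously from $0$. They tend to infinity at the right endpoint, because bounded weights keep $\operatorname{tr}H$ away from the rank and $\kappa\to\infty$ as $m\to N_0$. This gives existence and uniqueness of $\hat\rho$ and $\rho'$.

A solution of Chen's equation has the form $(I+Z\check WZ^*)/(1+\check\sigma)$, with $\check\sigma=\frac1N\operatorname{tr}Z\check WZ^*$, and the equation amounts to
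$$H_{ii}(\check w)=\frac{N(1-\rho)}{n\rho(1+\check\sigma)}\quad\text{for all }i.$$
Equivalently, $\check w=\hat w(\hat m)$, where $\hat m(1+\hat\sigma(\hat m))=N(1-\rho)/\rho$. This is the stated identity.

Next, differentiate $[\Phi_B(1)]_{ii}=\theta$. With $u_i=d\log\omega_i/d\theta$, we get
$$k_iu_i+\sum_j|[\Phi_B(1)]_{ij}|^2(u_i-u_j)=1.$$
Evaluating at the extremes of $u$ gives $1/\max k\le u_i\le1/\min k$. The ratio $\max k/\min k$ is at most the condition number of $B$, which is at most $\Lambda$. Since $\kappa/m$ is nondecreasing, it follows that
$$\operatorname{dist}(w(m_1),w(m_2))\le\Lambda\,|\log(\sigma(m_1)/\sigma(m_2))|\quad\text{for all }m_1,m_2.\tag{20}$$

We work on the event of Theorem 1(ii), intersected with the event $\max_i|\|z_i\|^2/N-1|\lesssim\sqrt{t\|C_N\|/N}$ given by (6). Put $m'=N(1-\rho')$ and $\epsilon'=\check\epsilon/\Lambda$, and define $m_\pm$ by $\sigma(m_\pm)=e^{\pm K_4\epsilon'}\sigma(m')$.

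For small $\check\epsilon$, (20) shows that $w(m_\pm)$ is within a factor 2 of $w(m')$. By monotonicity the same holds for $\kappa/m$ and for $\omega$, and hence for $m=\phi_B(1)$. Thus the error parameter at $m_\pm$ is $O(\epsilon')$, and $\hat\sigma(m_\pm)=\sigma(m_\pm)e^{O(\epsilon')}$, with constants independent of $K_4$.

For $K_4$ large, $\hat\sigma(m_-)\le\sigma(m')\le\hat\sigma(m_+)$. This forces $m_-\le\hat m\le m_+$, so $\hat w(m_-)\le\hat w(\hat m)\le\hat w(m_+)$. By (4) and (20), both $\operatorname{dist}(\hat w(\hat m),w(m'))$ and $|\log(\hat\sigma(\hat m)/\sigma(m'))|$ are $O(\check\epsilon)$. ∎

### 5.3. Proof of Corollary 1

We first prove (5). Since $\bar p\le\|P\|\le1$, it suffices to show $r/\|P\|\ge N_{\rm eff}$. From $r_A\ge m/(1+\|A\|)$ we get $r_A/\|P\|\ge m/\|A\|=N\rho\gamma/\|C_N\|$. The bounds $o\le\omega_i\le o[T^{-1}]_{ii}$ give $\operatorname{tr}B\le n\beta o$ and $\operatorname{tr}B^{-1}\le n\beta/o$. As $\beta\ge1$, Cauchy–Schwarz yields
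$$r_B\ge\frac{n^2}{\operatorname{tr}B+2n+\operatorname{tr}B^{-1}}\ge\frac{n\theta(1-\theta)}\beta.$$

Take $t$ to be a large multiple of $\log N$. By Theorem 1(ii) and the Borel–Cantelli lemma, it remains to bound $N_{\rm eff}/N$ from below on $\mathcal R'$.

In case (a), choose $\delta>0$ such that $\int x(\delta+(1-\varepsilon)x)^{-1}\nu(dx)>1$. Then (2) forces $\rho\gamma\ge\delta$ for large $N$.

In case (b), (2) gives $\rho\gamma\ge1-(1-\rho)\|C_N\|$. We use the first term of $N_{\rm eff}$ when $1-\rho\le1/(2\|C_N\|)$, and the second otherwise.

The statements on $\check C_N$ follow from Theorem 2. For the range $\rho\ge\varepsilon$, note that $\sigma(\rho')\ge(1-\rho')/(\rho'\gamma(\rho'))$, which implies $\rho'\gamma(\rho')\ge\varepsilon(1-\rho')^2$. Together with $\rho'\gamma(\rho')\ge1-(1-\rho')\|C_N\|$, this bounds $\rho'\gamma(\rho')$ from below. ∎

### 5.4. Proof of Proposition 1

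The trace-normalized estimate equals $\pi_NI+(1-\pi_N)Z\hat WZ^*/\hat\sigma$. The $w_i$ are all equal, so Corollary 1 gives $\|Z\hat WZ^*/\hat\sigma-\bar S\|\to0$ uniformly on $\mathcal R'$, where $\bar S=ZZ^*/n$. By (6), also $\|\tilde S-\bar S\|\to0$.

By Wick's formula, the expectations of $\frac1N\operatorname{tr}\bar S$, $\frac1N\operatorname{tr}\bar SC_N$ and $\frac1N\operatorname{tr}\bar S^2$ tend to $1$, $M_2$ and $M_2+c\Theta$. Their variances are $O(N^{-2})$ by the Gaussian Poincaré inequality, so these limits hold almost surely. Expanding the square gives the uniform limit $\bar D$, and the target of the selection rule tends to $c/(c\Theta+M_2-1)=\pi^\star/\Theta$.

The function $\pi_N=1/(1+\hat\sigma)$ maps $\mathcal R$ onto $(0,1)$. Multiplying (1) by $\hat C_N^{-1}$ and taking traces gives $\operatorname{tr}\hat C_N^{-1}=N$. Hence $\operatorname{tr}\hat C_N\ge N$ and $\pi_N(\rho)\le\rho$. The value $\pi^\star$ is therefore attained at some $\rho\ge\pi^\star$, and $\rho_N$ stays bounded away from zero. Evaluating $\bar D$ at $\pi^\star/\Theta$ completes the proof. ∎

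## References

Abramovich, Y.I., Spencer, N.K., 2007. Diagonally loaded normalised sample matrix inversion (LNSMI) for outlier-resistant adaptive filtering. Proc. IEEE ICASSP.

Atanasov, A., Zavatone-Veth, J.A., Pehlevan, C., 2024. Risk and cross validation in ridge regression with correlated samples. arXiv:2408.04607.

Barthe, F., 1998. On a reverse form of the Brascamp–Lieb inequality. Invent. Math. 134.

Chen, Y., Wiesel, A., Hero, A.O., 2011. Robust shrinkage estimation of high-dimensional covariance matrices. IEEE Trans. Signal Process. 59.

Cheng, C., Montanari, A., 2024. Dimension free ridge regression. Ann. Statist. 52.

Couillet, R., Kammoun, A., Pascal, F., 2016. Second order statistics of robust estimators of scatter. Application to GLRT detection for elliptical signals. J. Multivariate Anal. 143.

Couillet, R., McKay, M., 2014. Large dimensional analysis and optimization of robust shrinkage covariance matrix estimators. J. Multivariate Anal. 131.

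Franks, C., Moitra, A., 2020. Rigorous guarantees for Tyler's M-estimator via quantum expansion. arXiv:2002.00071.

Gluskin, E.D., Kwapień, S., 1995. Tail and moment estimates for sums of independent random variables with logarithmically concave tails. Studia Math. 114.

Goes, J., Lerman, G., Nadler, B., 2020. Robust sparse covariance estimation by thresholding Tyler's M-estimator. Ann. Statist. 48.

Latała, R., 2006. Estimates of moments and tails of Gaussian chaoses. Ann. Probab. 34.

Lau, L.C., Ramachandran, A., 2025. Optimal bounds for Tyler's M-estimator for elliptical distributions. arXiv:2510.13751.

Ledoit, O., Wolf, M., 2004. A well-conditioned estimator for large-dimensional covariance matrices. J. Multivariate Anal. 88.

Louart, C., Couillet, R., 2022. A concentration of measure and random matrix approach to large-dimensional robust statistics. Ann. Appl. Probab. 32.

Misiakiewicz, T., Saeed, B., 2024. A non-asymptotic theory of kernel ridge regression: deterministic equivalents, test error, and GCV estimator. arXiv:2403.08938.

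Pascal, F., Chitour, Y., Quek, Y., 2014. Generalized robust shrinkage estimator and its application to STAP detection problem. IEEE Trans. Signal Process. 62.

Romanov, E., Kur, G., Nadler, B., 2023. Tyler's and Maronna's M-estimators: non-asymptotic concentration results. J. Multivariate Anal. 196.

Sun, Y., Babu, P., Palomar, D.P., 2014. Regularized Tyler's scatter estimator: existence, uniqueness, and algorithms. IEEE Trans. Signal Process. 62.

Tyler, D.E., 1987. A distribution-free M-estimator of multivariate scatter. Ann. Statist. 15.

Vershynin, R., 2018. High-Dimensional Probability. Cambridge University Press.

Zhang, T., Cheng, X., Singer, A., 2016. Marčenko–Pastur law for Tyler's M-estimator. J. Multivariate Anal. 149.
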